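# ALMOST EVERYWHERE STRONG CONSISTENCY OF ORTHOGONAL SERIES DENSITY ESTIMATES: EXACT CONDITIONS FOR BOUNDED SYSTEMS AND STRONG MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the random error of an orthogonal series density estimate tends to zero almost everywhere, with probability one, for every uniformly bounded orthonormal system. The observations are stationary and strongly mixing. For $n/(\log n)^{1/p}$ terms, $p>1$, we give a sufficient condition on the mixing numbers and the density $f$, and show by examples that it cannot be weakened. For independent observations on $[0,1]$ it is also necessary, and reads $\int f^p<\infty$. The examples use rearrangements of the Walsh system in which every $L^2$ expansion converges almost everywhere. For the class of all square integrable densities the largest admissible $p$ is 2, and $p=2$ is admissible only for mixing rates that are eventually zero. For $n^\gamma$ terms, $0<\gamma<1$, the exact condition on the mixing rate is $\sum l^{b-1}(\log l)^{b+1}\alpha(l)<\infty$, where $b=\gamma/(2-\gamma)$. The logarithmic factor is not needed for convergence in $L^2$.

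*Key words and phrases:* Density estimation, orthogonal series, strong mixing, almost everywhere convergence, Walsh system, Menshov–Rademacher theorem.

## 1. Introduction

The orthogonal series estimate of a density goes back to Čencov [4] and Schwartz [17]. Let $\{\phi_j\}_{j\ge0}$ be a real orthonormal system on the line with $|\phi_j|\le B$ for all $j$; we call this a *bounded system*. Given observations $X_1,\dots,X_n$ with density $f$, put $\theta_j=\int f\phi_j$ and $\hat\theta_j=n^{-1}\sum_{i\le n}\phi_j(X_i)$. The estimate and its random error are

$$\hat f_n(x)=\sum_{j=0}^{q(n)}\hat\theta_j\phi_j(x),\qquad e_n(x,q)=\sum_{j=0}^{q}(\hat\theta_j-\theta_j)\phi_j(x).\tag{1.1}$$

If $e_n(x,q(n))\to0$ and $q(n)\to\infty$, then $\hat f_n(x)\to f(x)$ provided the expansion of $f$ converges to $f(x)$.

DEFINITION 1.1. Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary and $\mathcal F_i=\sigma(X_t,t\le i)$. For $l\ge1$, $\alpha(l)$ is the supremum of $|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|$ over $A\in\mathcal F_0$ and $A'\in\sigma(X_t,t\ge l)$. We set $\alpha(0)=1$ and always assume $\alpha(l)\to0$. A *rate* is a nonincreasing sequence $a(l)\to0$ with $a(0)=1$.

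DEFINITION 1.2. Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,\infty)$, and $F(z)=\int_0^zf^*$. Define $\Lambda$ on $(0,1)$ by $\Lambda(F(z))=f^*(z)$, so that $\Lambda$ is the upper quantile function of $f(X_1)$. Put

$$T(u)=\#\{l\ge0:\alpha(l)>u\},\qquad W(z)=T(F(z))f^*(z).$$

Ahmad [1] considered an arbitrary bounded system, a square integrable $f$ and strongly mixing observations. He stated that $\hat f_n\to f$ uniformly with probability one (w.p. 1), under a condition that forces $q(n)=o(\sqrt n)$. Uniform convergence cannot hold in this generality, since $\hat f_n$ is bounded and $f$ need not be. The natural pointwise question under his hypotheses concerns convergence almost everywhere (a.e.). We determine how far the number of terms and the mixing rate can be pushed for that question. No result of [1] is used.

For independent observations, Bleuez and Bosq [2] gave necessary and sufficient conditions for the convergence of series estimates, and Greblicki and Pawlak [10] obtained pointwise results for the Hermite system. For dependent observations, Dedecker and Merlevède [6] bound the $L^p$ risk of classical estimates, and their laws of large numbers [5] apply to the error in $L^2$. We know of no earlier exact condition for a.e. convergence over all bounded systems, even under independence. Our condition (3.1) resembles the quantile conditions of Doukhan, Massart and Rio [8] and Rio [14], but it involves the quantiles of $f(X_1)$.

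Section 2 contains a probability inequality integrated over $x$, and two constructions. Section 3 gives sufficient conditions and matching counterexamples for $q(n)\asymp n/(\log n)^{1/p}$, $p>1$, and for $q(n)\asymp n^\gamma$, $0<\gamma<1$. We do not determine the exact conditions for other orders of growth. Section 4 applies the results to independent observations, to square integrable densities and to the functional $\Delta(f)=\int f^2$.

Below, $c$ and $C$ are positive constants whose values may change, and *dyadic* integers are powers of 2.

## 2. Basic lemmas

The first lemma is due to Dehling and Philipp [7].

LEMMA 2.1. *Let $U$ be $\mathcal F_0$-measurable and $Y$ be $\sigma(X_t,t\ge l)$-measurable, with values in a separable Hilbert space, $\|U\|\le A$ and $\|Y\|\le A'$. Then $|\mathrm E\langle U,Y\rangle-\langle \mathrm EU,\mathrm EY\rangle|\le10AA'\alpha(l)$.*

Taking for $U$ the direction of $D=\mathrm E(Y|\mathcal F_0)-\mathrm EY$ gives

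$$\mathrm E\|D\|\le10A'\alpha(l),\qquad \mathrm E\|D\|^2\le20A'^2\alpha(l).\tag{2.1}$$

We combine this with McLeish's device [12]. For a filtration $\{\mathcal G_i\}$ let $P_i=\mathrm E(\cdot|\mathcal G_i)-\mathrm E(\cdot|\mathcal G_{i-1})$. Orthogonality and the Schwarz inequality give

$$\sum_{s\le j<2s}(\mathrm E\|P_{-j}Y\|^2)^{1/2}\le\big(s\,\mathrm E\|\mathrm E(Y|\mathcal G_{-s})\|^2\big)^{1/2}.\tag{2.2}$$

For a finite index set $I$ let

$$\Phi_I(x,y)=\sum_{j\in I}\phi_j(x)\phi_j(y),\qquad S_{n,I}(x)=\sum_{i\le n}\{\Phi_I(x,X_i)-\mathrm E\Phi_I(x,X_i)\}.$$

The kernel is symmetric, $|\Phi_I|\le B^2|I|$, and $\int\Phi_I(x,y)^2dx\le B^2|I|$.

LEMMA 2.2. *Let $1<\kappa<\nu$ with $\nu$ an integer, and $\psi(z)=\min(z^\kappa,z^\nu)$. There is $C=C(B,\kappa,\nu)$ such that, for all $N$, $I$ and $t\ge8B^2|I|$,*

$$\int\mathrm P\Big[\max_{n\le N}|S_{n,I}(x)|>t\Big]dx\le C\int_0^\infty\psi\Big(\frac{N|I|W(z)}{t^2}\Big)dz+\frac{CN}{t}\int_0^1\psi\Big(\frac{|I|T(u)}{t}\Big)du.\tag{2.3}$$

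PROOF. Let $Z_i=Z_i(x)$ be the summands of $S_{n,I}(x)$ and $H=2B^2|I|$. Then $|Z_i|\le H$, and the norm of $Z_i$ in $L^2(dx)$ is at most $2B|I|^{1/2}$. Let $m$ be the largest dyadic integer with $Hm\le t/4$. We may assume $m\le N$, since otherwise the left side of (2.3) vanishes. Put $Y_i=Z_{(i-1)m+1}+\dots+Z_{im}$.

*Step 1: moments of a block.* We use the method of Doukhan and Portal [9], keeping the dependence on $x$. For $2\le h\le2\nu$ and $i_1\le\dots\le i_h$, split the product $Z_{i_1}\cdots Z_{i_h}$ at its first largest gap, and take the covariance of the two factors. This covariance depends only on $x$ and the vector of gaps. At most $h(l+1)^{h-2}$ gap vectors have largest entry $l$. Define

$$c_l(x)=\sum_{h=2}^{2\nu}\{H(l+1)\}^{2-h}\sum|\mathrm{cov}|,$$

where the inner sum is over these vectors. Then

$$c_l(x)\le C\,\mathrm E\Phi_I(x,X_1)^2,\qquad\int c_l(x)dx\le C|I|\alpha(l).\tag{2.4}$$

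The first bound is the Schwarz inequality. For the second, multiply one factor by the sign of the covariance, which is a function of $x$, and apply Lemma 2.1 in $L^2(dx)$.

Let $A_h=\sum|\mathrm EZ_{i_1}\cdots Z_{i_h}|$, summed over $1\le i_1\le\dots\le i_h\le m$, and let $\Gamma_h=m\sum_{l<m}\{H(l+1)\}^{h-2}c_l(x)$. As the $Z_i$ are centered,

$$A_h\le\Gamma_h+\sum_{j=2}^{h-2}A_jA_{h-j}.$$

Hölder's inequality gives $\Gamma_h\le D^h$ with $D=\max(\Gamma_2^{1/2},\Gamma_{2\nu}^{1/(2\nu)})$, so $A_h\le CD^h$ by induction. Thus

$$\mathrm EY_1^2\le2\Gamma_2,\qquad\mathrm EY_1^{2\nu}\le C(\Gamma_2^\nu+\Gamma_{2\nu}).\tag{2.5}$$

*Step 2: the variance as a function of $x$.* Put $v(x)=\Gamma_2/(m|I|)$. For a set $E$ of finite measure, the function $y\mapsto|I|^{-1}\int_E\Phi_I(x,y)^2dx$ is at most $B^2$ and has integral at most $B^2|E|$. Its integral against $f$ is therefore at most $B^2F(|E|)$. By (2.4),

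$$\int_Ev\le C\sum_l\min\{\alpha(l),F(|E|)\}=C\int_0^{F(|E|)}T(u)du=C\int_0^{|E|}W(z)dz.$$

Taking $E=\{v>y\}$ gives $\int(v-y)_+\le\int(CW-y)_+$ for all $y>0$.

Let $\Psi(z)=z^\nu$ for $z\le1$ and $\Psi(z)=1+\nu(z-1)$ for $z>1$. Then $\Psi(z)=\int_0^\infty(z-y)_+\Psi''(y)dy$ with $\Psi''\ge0$, and $\min(1,z^\nu)\le\Psi(z)\le\nu\psi(z)$. Hence for every $R>0$,

$$\int\min\{1,(v/R)^\nu\}dx\le C\int_0^\infty\psi(W/R)dz.\tag{2.6}$$

*Step 3: dependence between blocks.* Let $\mathcal G_i=\mathcal F_{im}$ and

$$U_i=\mathrm E(Y_i|\mathcal G_{i-2}),\qquad V_i=\mathrm E(Y_i^2|\mathcal G_{i-2})-\mathrm EY_i^2.$$

Let $U^*$ be the largest absolute partial sum of the $U_i$, $i\le N/m$. Let $V^*$ be the same for the $V_i$, taken over the even indices or over the odd indices, whichever is larger.

Write $U_i=\sum_{j\ge2}P_{i-j}Y_i$ and apply Doob's inequality for each $j$ and $x$. Then use (2.2) and (2.1) in $L^2(dx)$. The norm of $Y_0$ there is at most $2Bm|I|^{1/2}$, and the gap between $\mathcal G_{-s}$ and $Y_0$ is at least $sm/2$ for $s\ge2$. The same argument applies to $V_i$, since $Y_i^2\le t|Y_i|$. We obtain

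$$\int(\mathrm EU^{*2}+t^{-2}\mathrm EV^{*2})dx\le CN|I|\Big(\sum_{s\ge m,\ s\text{ dyadic}}\sqrt{s\alpha(s)}\Big)^2.$$

By the Schwarz inequality, the squared sum is at most $Cm\sum(s/m)^\kappa\alpha(s)$. Since $\alpha(s)=|\{T>s\}|$,

$$\int(\mathrm EU^{*2}+t^{-2}\mathrm EV^{*2})dx\le CN|I|m\int_0^1\psi(T/m)du.\tag{2.7}$$

*Step 4: the martingale part.* An incomplete block contributes at most $t/4$. So the event in (2.3) implies $U^*>t/4$, or $\max|M_n|>t/4$, where $M$ is one of the two martingales that sum $Y_i-U_i$ over even or over odd $i$. By (2.5), the predictable quadratic variation satisfies $\langle M\rangle\le2N|I|v+V^*$.

Stop $M$ just before $\langle M\rangle$ exceeds $2N|I|v+t^2$. The stopping has no effect when $V^*\le t^2$. Burkholder's inequality [3, Theorem 21.1] states that

$$\mathrm E\max|M_n|^{2\nu}\le C\Big(\mathrm E\langle M\rangle^\nu+\sum\mathrm E|M_n-M_{n-1}|^{2\nu}\Big).$$

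Apply it to the stopped martingale, using (2.5) and $\min(V^*,t^2)^\nu\le t^{2\nu-4}V^{*2}$. The probability in (2.3) is then at most

$$C\min\Big\{1,\Big(\frac{N|I|v}{t^2}\Big)^\nu\Big\}+C\Big(\frac{\mathrm EU^{*2}}{t^2}+\frac{\mathrm EV^{*2}}{t^4}+\frac{N\Gamma_{2\nu}}{mt^{2\nu}}\Big).$$

By (2.4), the integral of the last term is at most

$$\frac{CN|I|}{t^2}\sum_{l<m}\Big(\frac{l+1}m\Big)^{2\nu-2}\alpha(l)\le\frac{CN|I|m}{t^2}\int_0^1\min(1,T/m)^{2\nu-1}du.$$

Since $m\asymp t/|I|$, this bound, (2.6) and (2.7) give (2.3). ∎

The dependent sequences in our examples hold a value for a prescribed time. Holding times are a standard source of sharp examples; see [8]. The following version fits an arbitrary rate and an arbitrary density.

Let $(\tau_t,\xi_t)$, $t\in\mathbb Z$, be independent and identically distributed (i.i.d.), with $\tau_t$ a nonnegative integer. Call $t$ a *mark* if $\tau_t\ge1$. Say that $t$ *owns* $i$ if $t$ is the largest integer with $t\le i<t+\tau_t$. A mark is *intact* if it owns at least $\tau_t/2$ indices.

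LEMMA 2.3. *Let $a$ be a rate and $f$ a density. Suppose that for all $l\ge0$ and all Borel sets $E$,*

$$\mathrm E[\tau_0;\tau_0>l]\le\tfrac14a(l),\qquad\mathrm E[\tau_0;\xi_0\in E]\le\tfrac14\int_Ef.$$

*(i) There are i.i.d. $\eta_i$, independent of the pairs, such that the following sequence is stationary with density $f$ and $\alpha(l)\le a(l)$: $X_i=\xi_t$ if $t$ owns $i$, and $X_i=\eta_i$ if $i$ has no owner. If $a(1)=0$, the $X_i$ are independent.*

*(ii) Consider the marks in a given finite set of times for which $(\tau_t,\xi_t)$ lies in a given set. If their expected number is $\lambda>0$, then at least $\lambda/4$ of them are intact with probability at least $\lambda/\{16(1+\lambda)\}$.*

PROOF. The probability that 0 has an owner $t$ with $\xi_t\in E$ is at most $\sum_{j\ge0}\mathrm P[\tau_0>j,\xi_0\in E]\le\frac14\int_Ef$. So this part of the law of $X_0$ has a density $f_1\le f/4$. Give $\eta_i$ the density proportional to $f-f_1$.

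Recompute $X_i$ for $i\ge l\ge1$, ignoring all marks $t\le0$. The new variables are independent of $\mathcal F_0$. They all agree with the old ones outside an event of probability at most $\mathrm E(\tau_0-l)_+\le a(l)/4$. This proves (i).

Given $(\tau_t,\xi_t)$, each index in $[t,t+\tau_t)$ is lost to a later mark with probability at most $\mathrm E\tau_0\le1/4$. So $t$ is intact with conditional probability at least $1/2$. The number of intact marks in (ii) thus has mean at least $\lambda/2$ and second moment at most $\lambda+\lambda^2$. The Paley–Zygmund inequality finishes the proof. ∎

The last lemma is a bounded form of Menshov's example; see [11]. What we add is an atom on which all the functions agree.

LEMMA 2.4. *For $K=4^k$, $k\ge0$, there are orthonormal functions $M_0,\dots,M_{K-1}$ on a finite probability space, with $|M_i|\le2$, such that:*

*(i) on an atom of probability at least $1/(8K)$, all the $M_i$ have the same value, which is at least 1;*

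*(ii) if $k\ge3$, then $\max_i|M_0+\dots+M_i|\ge\sqrt K\log(\sqrt K/4)$ with probability at least $1/500$.*

PROOF. On $\mathbb Z_K$ let $g(j)=\sqrt K/j$ for $\sqrt K\le|j|<K/2$, and $g(j)=0$ otherwise. Put $\lambda_v=K^{-1}|\sum_jg(j)e^{2\pi\sqrt{-1}jv/K}|^2$. The partial sums of $\sum j^{-1}\sin j\theta$ are bounded by 2, so $\lambda_v\le64$. Also $\lambda_0=0$.

Use two kinds of points:

- points $u\in\mathbb Z_K$, of mass $1/(100K)$, where $M_i=g(i-u)$;
- points $(v,\omega)\in\mathbb Z_K\times\{0,1,2,3\}$, of mass $(1-\lambda_v/100)/(4K)$, where $M_i=\sqrt2\cos(2\pi iv/K+\pi\omega/2)$.

The first kind contributes $(100K)^{-1}\sum_v\lambda_v\cos(2\pi(i-i')v/K)$ to the inner product of $M_i$ and $M_{i'}$. The second contributes $\delta_{ii'}$ minus the same quantity. The total mass $Z$ lies in $[1,1.01]$, because the average of the $\lambda_v$ is $K^{-1}\sum g^2\le1$. Divide the masses by $Z$ and multiply the functions by $\sqrt Z$.

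The point $(0,0)$ gives (i). For $K/4\le u<K/2$ we have $\sum_{i=0}^ug(i-u)=-\sqrt K\sum_{j=\sqrt K}^uj^{-1}$, which gives (ii). ∎

## 3. Almost everywhere strong consistency of $\hat f_n(x)$

For $p>1$ consider the condition

$$\sum_{l=0}^\infty(l+1)^{p-1}\int_0^{\alpha(l)}\Lambda(u)^{p-1}du<\infty.\tag{3.1}$$

By Fubini's theorem it is equivalent to the finiteness of $\int_0^1T^p\Lambda^{p-1}du=\int_0^\infty W^pdz$. It implies $\int_0^1T^p<\infty$, because $\Lambda$ is bounded below on $(0,1/2]$ and $T$ is bounded on $[1/2,1)$.

THEOREM 3.1. *Let $p>1$ and assume (3.1). For every bounded system and every $A>0$, w.p. 1,*

$$\max_{q\le An/(\log n)^{1/p}}|e_n(x,q)|\to0\quad\text{for a.e. }x.$$

In particular, the number of terms may be chosen from the data within this range.

PROOF. Choose $1<\kappa<p<\nu$ in Lemma 2.2. Splitting the sum at $k=z^p$ shows that

$$\sum_{k\ge1}\psi(zk^{-1/p})\le Cz^p\qquad(z>0).\tag{3.2}$$

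Fix $\varepsilon>0$, and choose $\eta>0$ with $p(1-2\eta)>1$ and $p(1-\eta)>1+\eta$.

For $2^{k-1}<n\le N=2^k$, all the values of $q$ considered are less than a dyadic integer $Q\asymp2^kk^{-1/p}$. For each depth $d\le\log_2Q$, partition $\{0,\dots,Q-1\}$ into $2^d$ intervals $I$ of equal length, and put $t_d=\varepsilon N2^{-\eta d}$. Then

$$\frac{t_d^2}{N|I|}\ge ck^{1/p}2^{(1-2\eta)d},\qquad\frac{t_d}{|I|}\ge ck^{1/p}2^{(1-\eta)d}.$$

Hence Lemma 2.2 applies to all these intervals once $k\ge k_0$. By (3.2),

$$\sum_{k\ge k_0}\sum_d\sum_I\int\mathrm P\Big[\max_{n\le N}|S_{n,I}(x)|>t_d\Big]dx\le C\sum_d2^d\Big\{2^{-p(1-2\eta)d}\int W^p+2^{\eta d-p(1-\eta)d}\int T^p\Big\},$$

which is finite. So for a.e. $x$, w.p. 1, only finitely many of these events occur.

Each $\{0,\dots,q\}$ is a disjoint union of such intervals, at most one of each depth. Therefore eventually $\max_q|e_n(x,q)|\le2\varepsilon\sum_d2^{-\eta d}$. Let $\varepsilon\to0$ along a sequence and apply Fubini's theorem. ∎

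Call $q(n)$ *full* if it takes every sufficiently large integer value. The integer parts of $n/(\log n)^{1/p}$ and $n^\gamma$ are full. Condition (3.1) depends on $f$ only through $f^*$, so we test its sharpness on nonincreasing densities.

THEOREM 3.2. *Let $p>1$ and let $q(n)\asymp n/(\log n)^{1/p}$ be full. Let $f$ be a nonincreasing density on $[0,1]$, and $a$ a rate such that (3.1) fails with $a$ in place of $\alpha$. Then there are a stationary sequence with density $f$ and $\alpha(l)\le a(l)$, a rearrangement of the Walsh system, and $c>0$, with the following properties.*

*(i) Every function in $L^2[0,1]$ is the a.e. sum of its expansion in this system.*

*(ii) For a.e. $x\in[0,1]$ and any constants $z_n$,*

$$\limsup_n\mathrm P[|\hat f_n(x)-z_n|\ge c]\ge c,\qquad\limsup_n|\hat f_n(x)-z_n|\ge c\quad\text{w.p. 1}.$$

*If $a(1)=0$, the observations are independent.*

The idea is to order the functions so that the estimate at $x$ also receives the sampling noise from a distant interval where $W$ is large.

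PROOF. *The sequence.* Define $T$ and $W$ from $a$, and put $\tau(y)=T(F(y))$. The functions $\tau$, $f$ and $W=\tau f$ are nonincreasing, and $\int W^p=\infty$. Give $(\tau_t,\xi_t)$ mass $f(y)dy/\{4\tau(y)\}$ at $(\tau(y),y)$, for $0<F(y)<1$, and put $\tau_t=0$ with the remaining probability. Both hypotheses of Lemma 2.3 hold with equality. Let $\{X_i\}$ be the resulting sequence.

*The intervals where $W$ is large.* Put $r_k=k^{1/p}$ and $E_k=\{y:r_k<W(y)\le2r_k\}$. Each $E_k$ is an interval. Each $y$ belongs to at least $(1-2^{-p})W(y)^p-1$ of them, so $\sum|E_k|=\infty$.

Let $F(y_0)=1/2$. For large $k$ we have $E_k\subset[0,y_0]$. On $E_k$, therefore, $0<f(y_0)\le f\le2r_k$ and $\tau\le Cr_k$.

Call a binary interval $J$ of length $2^{-k}$ *good* if $J\subset E_k$, $\tau$ is constant on $J$, and $\sup_Jf\le2\inf_Jf$. By monotonicity, at most $Cr_k$ of the intervals meeting $E_k$ fail to be good. So the union $G_k$ of the good intervals satisfies $\sum|G_k|=\infty$.

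Let $\oplus$ denote addition of binary digits modulo 2. Draw $\delta_k$, $k\ge1$, independently and uniformly from $\{j2^{-k}:1\le j<2^k\}$. For each $x$, the event $x\oplus\delta_k\in G_k$ has probability at least $|G_k|-2^{-k}$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the $\delta_k$ so that

$$\text{for a.e. }x,\quad x\oplus\delta_k\in G_k\ \text{ for infinitely many }k.\tag{3.3}$$

*The system.* Let $w_j$ be the Walsh functions in Paley's order. In the block $2^k\le j<2^{k+1}$, exactly half satisfy $w_j(\delta_k)=1$. List these first and the others second, each half in increasing order. This is in the spirit of Schipp's piecewise linear rearrangements [16].

Let $S^*$ be the maximal partial sum operator for Paley's order. It is bounded on $L^2$ by the theorem of Billard and Sjölin; see [16]. Let $g_k$ be the part of $g\in L^2$ in block $k$. Its two halves are $\{g_k(x)\pm g_k(x\oplus\delta_k)\}/2$. So the rearranged partial sums of $g_k$ are bounded by $S^*g_k(x)+S^*g_k(x\oplus\delta_k)$. This bound tends to 0 a.e., because $\sum\|S^*g_k\|_2^2<\infty$. The sums over complete blocks converge to $g$ a.e., which proves (i).

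*The error.* Choose $n_k$ with $q(n_k)+1=3\cdot2^{k-1}$, so that $n_k\asymp2^kr_k$. Put $D_k=2^k1_{[0,2^{-k})}$ and $D'_k=w_{2^k}D_k$. The kernel of $\hat f_{n_k}$ is

$$D_k(x\oplus y)+\tfrac12D'_k(x\oplus y)+\tfrac12D'_k(x\oplus y\oplus\delta_k).$$

Suppose that $k$ is large and $x\oplus\delta_k$ lies in a good interval $J$. Then $x\notin J$. For $y\in J$ the kernel equals $2^{k-1}w_{2^k}(x)w_{2^k}(y)$, and $w_{2^k}$ has opposite signs on the two halves of $J$.

Condition on all $\eta_i$ and $\tau_t$, on which marks have their value in $J$, and on the values of the other marks. For the marks with value in $J$, the signs $\sigma_t=w_{2^k}(\xi_t)$ are conditionally independent. Each takes either value with probability at least $1/3$. If $\ell_t$ is the number of indices in $[1,n_k]$ owned by $t$, then

$$\hat f_{n_k}(x)=\text{constant}\pm\frac{2^{k-1}}{n_k}\sum_t\ell_t\sigma_t.\tag{3.4}$$

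For any real $z$, the variable $\sum\ell_t\sigma_t-z$ has conditional second moment at least $\frac89\sum\ell_t^2$. Its fourth moment is at most $C$ times the square of its second moment. By the Paley–Zygmund inequality, its absolute value is at least $c(\sum\ell_t^2)^{1/2}$ with conditional probability at least $c$.

Let $\tau_J\le Cr_k$ be the value of $\tau$ on $J$. Since $f>r_k/\tau_J$ on $J$, the expected number of marks in $[1,n_k/2]$ with value in $J$ is

$$\lambda=\frac{\lfloor n_k/2\rfloor}{4\tau_J}\int_Jf\ge c\,\frac{r_k^2}{\tau_J^2}.$$

This is bounded below. By Lemma 2.3(ii), with probability at least $c$ we have $\sum\ell_t^2\ge\lambda\tau_J^2/16\ge cr_k^2$. Now (3.4) gives $\mathrm P[|\hat f_{n_k}(x)-z|\ge c]\ge c$ for every real $z$. With (3.3), this proves the first assertion of (ii).

The event in the second assertion therefore has positive probability. It is a tail event, since $q(n)/n\to0$. A strongly mixing sequence has a trivial tail field, so the probability is 1. ∎

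*Remark* 3.1. The order of the functions matters. In Paley's order, with independent observations and any density on $[0,1]$, the random error tends to zero a.e. w.p. 1 whenever $q(n)=o(n/\log\log n)$. Indeed, for the intervals $I$ in the proof of Theorem 3.1, $\mathrm E\Phi_I(x,X_1)^2\le|I|\,Mf(x)$, where $Mf$ is the dyadic maximal function and is finite a.e. With $\eta=1/4$, Bernstein's maximal inequality bounds the total probability at depth $d$ by $2^{d+1}\exp(-c_{x,\varepsilon}2^{d/2}N/Q)$. This is summable over $d$ and $k$.

We turn to powers of $n$, where the density plays no role. For $0<\gamma<1$ put $b=\gamma/(2-\gamma)$ and $\omega(s)=s^b(\log2s)^{b+1}$, and consider the condition

$$\sum_{l=2}^\infty l^{b-1}(\log l)^{b+1}\alpha(l)<\infty.\tag{3.5}$$

It is equivalent to $\sum_{s\text{ dyadic}}\omega(s)\alpha(s)<\infty$.

THEOREM 3.3. *Let $0<\gamma<1$ and assume (3.5). For every density, every bounded system and every $A>0$, w.p. 1, $\max_{q\le An^\gamma}|e_n(x,q)|\to0$ for a.e. $x$.*

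PROOF. Let $N=2^k$, let $Q\asymp2^{\gamma k}$ be an integer exceeding $AN^\gamma$, and let $m=m_k\asymp N/(k\sqrt Q)$ be dyadic. Then $k\sqrt Q\asymp\omega(m)$, and each dyadic integer equals $m_k$ for boundedly many $k$.

For $\beta\in\mathbb R^Q$ let $\beta^\#(x)=\max_{q<Q}|\sum_{j\le q}\beta_j\phi_j(x)|$. The Menshov–Rademacher inequality [11] states that $\|\beta^\#\|_2\le C\log(2Q)|\beta|$.

The vector $Y_i=(\phi_j(X_i)-\theta_j)_{j<Q}$ has length at most $2B\sqrt Q$. With $\mathcal G_i=\mathcal F_i$, write

$$Y_i=\sum_{j<m}P_{i-j}Y_i+\mathrm E(Y_i|\mathcal F_{i-m}).$$

This gives $\max_{n\le N}(Y_1+\dots+Y_n)^\#\le Z'_k+Z''_k$, where the two terms are the corresponding maxima for the two parts.

For fixed $x$, the map $\beta\mapsto\beta^\#(x)$ is a seminorm, so Doob's inequality applies for each $j$. Using also (2.1) and (2.2), and summing over dyadic $s$, we get

$$\frac{\mathrm E\|Z'_k\|_2^2}{N^2}\le C\frac{\omega(m)}m\Big(1+\sum_{s<m}\sqrt{s\alpha(s)}\Big)^2,\qquad\frac{\mathrm E\|Z''_k\|_2}N\le C\omega(m)\alpha(m).$$

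The second bound is summable over $k$. For the first, take $0<\eta<1-b$. The square is at most $C+C\sum_{s<m}s\alpha(s)(m/s)^\eta$, and

$$\sum_{m>s,\ m\text{ dyadic}}\frac{\omega(m)}m\Big(\frac ms\Big)^\eta\le C\frac{\omega(s)}s.$$

So the first bound is summable too. Thus $\sum_k\|2^{-k}(Z'_k+Z''_k)\|_2^2<\infty$ w.p. 1, and $2^{-k}(Z'_k+Z''_k)\to0$ a.e. ∎

THEOREM 3.4. *Let $0<\gamma<1$ and let $q(n)\asymp n^\gamma$ be full. Let $a$ be a rate such that (3.5) fails with $a$ in place of $\alpha$. Then there are a stationary sequence with the uniform density on $[0,1]$ and $\alpha(l)\le a(l)$, a bounded system complete in $L^2[0,1]$ with $\phi_0=1$, and $c>0$, such that w.p. 1*

$$\limsup_n|\hat f_n(x)-1|\ge c\quad\text{for a.e. }x\in[0,1].$$

Since $f=\phi_0$, this estimate has no bias.

PROOF. *The main functions.* For $k\ge0$ let $\Omega_k$ be the space of Lemma 2.4 with $K=4^k$, and call its functions $M_{k,i}$. Let $L_k=63\cdot16^k$. The product $\prod_k(\Omega_k\times\{-1,1\}^{L_k})$, with fair signs $\rho_{k,d}$, is an atomless standard probability space. We identify it with $[0,1]$.

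After $\phi_0=1$, list the functions $M_{k,i}\rho_{k,d}$ in the lexicographic order of $(k,i,d)$. They are orthonormal and bounded by 2, and block $k$ occupies the positions from $64^k$ to $64^{k+1}-1$. Let $A_k$ be the set on which the $\Omega_k$ coordinate is the atom of Lemma 2.4(i). Then $|A_k|\ge4^{-k}/8$.

*The sequence.* Choose integers $N_k=\lfloor c\,64^{k/\gamma}\rfloor$ so that, for large $k$, $q(n)\ge64^k$ implies $n\ge N_k$. Also $q(n)\le2\cdot64^{k+1}$ implies $n\le CN_k$. Put $R_k=k8^k$ and $s_k=\lceil N_k/R_k\rceil$.

For $k\ge k_0$ the windows $(N_k/2,N_k]$ are disjoint, the $s_k$ increase with bounded ratios, and $\omega(s_k)\asymp R_k$. Hence $\sum R_ka(s_k)=\infty$. Put

$$\mu_k=\tfrac14\min\{a(s_k)-a(s_{k+1}),\,1/R_k\}.$$

Since $\sum_{j\le k}R_j\le2R_k$, summation by parts gives $\sum R_k\mu_k=\infty$.

For each $k\ge k_0$, with probability $\mu_k/s_k$ let $\tau_t=s_k$ and let $\xi_t$ be uniform on $A_k$. Otherwise let $\tau_t=0$. We have $\sum_{s_k>l}\mu_k\le a(l)/4$, and $\sum_k\mu_k/|A_k|\le1/4$ if $k_0$ is large. So Lemma 2.3 applies with $f=1$.

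*Completion of the system.* We use Olevskii's matrices as Ovsepian and Pełczyński [13] do. Let $\mathcal H$ be the orthogonal complement of $\phi_0$, the main functions, and the products $\rho_{k,1}\rho_{k,2}$. Projection onto $\mathcal H$ preserves dependence on finitely many coordinates. So $\mathcal H$, which is infinite dimensional, has an orthonormal basis of bounded functions.

Group each such function $g$ with $2^h-1$ of the products, where $h\ge1$ and $2^{h/2}\ge\sup|g|$, using every product once. Rotate each group by the orthogonal Haar matrix of order $2^h$. The column acting on $g$ has entries $2^{-h/2}$, and the other entries of each row have absolute sum less than 3. We obtain functions $\chi_1,\chi_2,\dots$, bounded by 4 and of mean zero, which complete the system.

Insert $\chi_r$ just before block $k_r$. By the ergodic theorem, we can choose $k_1<k_2<\cdots$ so that

$$\mathrm P\Big[\sup_{n\ge N_{k_r}}\sum_{j\le r}\Big|\frac1n\sum_{i\le n}\chi_j(X_i)\Big|>\frac1r\Big]\le2^{-r}.$$

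Then the inserted terms of $\hat f_n$ tend to zero uniformly w.p. 1, and block $k$ is shifted by at most $k$ places. It remains to treat the sum $\tilde f_n$ of the other terms.

*Divergence.* Take $x$ uniform on $[0,1]$ and independent of everything else. Let $H_k$ be the event that the following all hold.

1. There is an intact mark $t$ with $\tau_t=s_k$ and $N_k/2<t\le N_k-s_k+1$. Let $t_k$ be the first one.
2. For some $i$, $|\sum_{j\le i}M_{k,j}(x)|\ge2^k\log(2^k/4)$. Let $i_k$ be the first one.
3. $|\sum_d\rho_{k,d}(x)\rho_{k,d}(\xi_{t_k})|\ge L_k^{1/2}/2$.

By Lemma 2.3(ii), the first event has probability at least $cR_k\mu_k$. Given it, the other two occur together with probability at least $c$, by Lemma 2.4(ii) and the Paley–Zygmund inequality. The event $H_k$ depends only on the pairs $(\tau_t,\xi_t)$ in window $k$ and on the $k$th coordinate of $x$. So the $H_k$ are independent, and infinitely many occur w.p. 1.

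On $H_k$, let $n_k$ be the first $n$ for which $q(n)$ is the position of $(k,i_k,L_k)$. Then $N_k\le n_k\le CN_k$. The observations owned by $t_k$ contribute to $\tilde f_{n_k}(x)$, through block $k$, an amount of absolute value at least

$$\frac{s_k}{2n_k}\cdot2^k\log(2^k/4)\cdot\frac{L_k^{1/2}}2\ge c\,\frac{s_kR_k}{N_k}\ge c.$$

Reverse simultaneously the signs $\rho_{k,d}(\xi_{t_k})$ for all $d$. This preserves the joint law and all the events $H_j$. It reverses the contribution just found and changes no other term of $\tilde f_{n_k}(x)$. It does not affect $\tilde f_{n_j}(x)$ for $j<k$.

Condition on everything except these overall signs, which are then independent and fair, and reveal them in order. At each $k$ for which $H_k$ holds, $|\tilde f_{n_k}(x)-1|\ge c$ has conditional probability at least $1/2$. It therefore occurs infinitely often w.p. 1. Fubini's theorem completes the proof. ∎

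## 4. Application to independent observations and square integrable densities

In the two corollaries, $p>1$ and $q(n)\asymp n/(\log n)^{1/p}$ is full. We say that the *error vanishes* if, for every bounded system, $e_n(x,q(n))\to0$ a.e. w.p. 1.

COROLLARY 4.1. *Let the $X_i$ be i.i.d. with a density $f$ on $[0,1]$. The error vanishes if and only if $\int f^p<\infty$.*

PROOF. Here $T=1$ and $W=f^*$, so sufficiency is Theorem 3.1. For necessity, Ryff's theorem [15] gives a measure preserving map $\sigma$ of $[0,1]$ with $f=f^*\circ\sigma$ a.e. The $\sigma(X_i)$ are i.i.d. with density $f^*$. Compose the system given by Theorem 3.2 for $f^*$ with $\sigma$, and take $z_n=\mathrm E\hat f_n(x)$. ∎

The next result concerns exactly the class of densities and systems in [1].

COROLLARY 4.2. *Let $a$ be a rate. Consider the statement that the error vanishes for every stationary sequence with a square integrable density and $\alpha(l)\le a(l)$.*

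*(i) For $p>2$ it is false, and it already fails for independent observations.*

*(ii) For $p=2$ it is true if and only if $a(l)=0$ for some $l$.*

*(iii) For $1<p<2$ it is true if and only if $\sum_{l\ge1}l^{2(p-1)/(2-p)}a(l)<\infty$.*

PROOF. Define $T$ from $a$, and note that $\int_0^1\Lambda=\Delta(f)$. The condition in (ii) says that $T$ is bounded. The condition in (iii) says that $\int T^r<\infty$, where $r=p/(2-p)$. Sufficiency follows from Theorem 3.1: in case (ii) directly, and in case (iii) from Hölder's inequality

$$\int T^p\Lambda^{p-1}\le\Big(\int T^r\Big)^{2-p}\Delta(f)^{p-1}.$$

Every nonincreasing integrable $\Lambda\ge1$ comes from a nonincreasing square integrable density on $[0,1]$: take for $F$ the inverse of $u\mapsto\int_0^u1/\Lambda$. By Theorem 3.2 it suffices to find such a $\Lambda$ with $\int T^p\Lambda^{p-1}=\infty$.

In case (i) take $\Lambda(u)=u^{-1/(p-1)}$, which works even for $T=1$. In the other cases take $\Lambda=1+\sum2^{-j}\Lambda_j$, where $\Lambda_j$ is nonincreasing, $\int\Lambda_j=1$ and $\int T^p\Lambda_j^{p-1}\ge4^j$. If $p=2$ and $T$ is unbounded, $\Lambda_j=u_j^{-1}1_{(0,u_j)}$ serves for small $u_j$. If $p<2$ and $\int T^r=\infty$, let $\Lambda_j$ be proportional to $\min(T,K_j)^r$. Since $p+r(p-1)=r$,

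$$\int T^p\Lambda_j^{p-1}\ge\Big(\int\min(T,K_j)^r\Big)^{2-p},$$

and this exceeds $4^j$ for large $K_j$. ∎

Thus $n/\sqrt{\log n}$ terms are admissible for finitely dependent observations, but a geometric mixing rate does not guarantee this.

*Remark* 4.1. Let $q(n)\asymp n^\gamma$, $0<\gamma<1$, and let $f\in L^2$ lie in the closed span of the system. In the proof of Theorem 3.3, replace $\beta^\#$ by the Euclidean length $|\beta|$, $k\sqrt Q$ by $\sqrt Q$, and $\omega(s)$ by $s^b$. This shows that $\sum l^{b-1}\alpha(l)<\infty$ implies $\int(\hat f_n-f)^2\to0$ w.p. 1, a conclusion of the type obtained in [5]. The two estimates of $\Delta(f)$ in [1] both equal $\sum_{j\le q(n)}\hat\theta_j^2$, so they are then strongly consistent.

Now take $a(l)\asymp l^{-b}(\log l)^{-2}$ and a full $q(n)$. This rate satisfies the last condition but not (3.5). In the example of Theorem 3.4, therefore, w.p. 1 the estimate converges to $f$ in $L^2$ and the estimate of $\Delta(f)$ is consistent, while $\hat f_n(x)$ fails to converge to $f(x)$ at almost every point of $[0,1]$.
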